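\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[U-statistics for interval censored data]{Minimax Estimation and the Limits of U-Statistics for Interval Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interval censored data arise in survival and reliability studies whenever units are examined only at inspections. We estimate $\theta=E\,h(X_1,\ldots,X_m)$ from such data, for bounded lifetimes and an unknown inspection density bounded away from zero. The kernel is bounded and has degree $m\ge3$. It may be discontinuous, provided that averaging over any one argument spreads out its variation in any other. The Hollander--Proschan parameter $P(X_1>X_2+X_3)$ is an example. We propose an estimator whose error is $O(\sqrt{\log n/n})$ uniformly over an $L^2$ ball of lifetime densities. Under any positive order of smoothness the same estimator is $\sqrt n$-consistent and asymptotically normal, and it is then efficient for current status data with a positive lifetime density. Suppose further that the kernel jumps across a hyperplane and that the inspections are separated and have bounded intensity. We prove that over the ball the logarithm cannot be removed, whereas the best U-statistic of any fixed degree $D\ge m$ has error of exact order $n^{-m/(2m+1)}$. Known or estimated inspection weights do not improve this exponent, and neither does a degree growing as $n^{o(1)}$. Tests for ageing and symmetry are given as applications.
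\end{abstract}
\maketitle

\section{Introduction}
In many lifetime studies the failure itself is never witnessed. A unit is examined at one or more inspections, and the record shows only the interval in which it failed. Such data are called interval censored. They are called current status data when each unit is inspected once. Cracks found at scheduled maintenance and infections found at clinic visits are typical examples.

Several classical questions about a lifetime $X$ concern a parameter $\theta=E\,h(X_1,\ldots,X_m)$ whose kernel $h$ is discontinuous and has degree at least three. Hollander and Proschan (1972) measure ageing by $P(X_1>X_2+X_3)$. Randles et al. (1980) measure asymmetry by $P(X_1+X_2>2X_3)$. The probability that a unit and its two spares are used up by time $t$ is $P(X_1+X_2+X_3\le t)$.

With complete data, the U-statistic is the best unbiased estimator of $\theta$ and is $\sqrt n$-consistent without any smoothness assumption (Halmos, 1946; Hoeffding, 1948). Versions for right censored data were studied by Bose and Sen (2002), Datta et al. (2010) and Fern\'andez and Rivera (2020). Sudheesh et al. (2021) proposed inverse probability weighted U-statistics for left truncated and right censored data, and named interval censoring as an open problem. All these methods reweight the exactly observed lifetimes, and under interval censoring there are none. With current status data and only a bound on the density, even the value $F(t)$ of the distribution function cannot be estimated faster than $n^{-1/3}$ (Groeneboom and Jongbloed, 2014). Efficiency of the maximum likelihood estimator for smooth functionals, under regularity conditions, is due to Groeneboom and Wellner (1992), Huang and Wellner (1995) and Geskus and Groeneboom (1999). See Groeneboom (2025) for recent work on least squares estimators.

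There are good reasons to expect that a well chosen U-statistic of the censored observations would still be optimal. In Gaussian models, affine estimators are nearly minimax for linear functionals over convex classes (Donoho and Liu, 1991). Quadratic estimators play this role for diagonal quadratic functionals over hyperrectangles and ellipsoids (Donoho and Nussbaum, 1990). Estimators of both kinds for indirect observations are studied by Juditsky and Nemirovski (2016). U-statistics attain the minimax rate for integrated powers of a density (Bickel and Ritov, 1988; Kerkyacharian and Picard, 1996; Tchetgen et al., 2008), where the rate $n^{-1/2}$ needs a quarter of a derivative. They also give $\sqrt n$-consistent estimators of the density of a function of several observations under suitable conditions (Frees, 1994; Gin\'e and Mason, 2007). The closest negative result known to us is that of Cai and Low (2005), who showed that quadratic estimators can be suboptimal over sparse classes that are not quadratically convex.

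In this paper we show that this expectation is wrong for the three parameters above, and we construct an estimator that is optimal. We take lifetimes in $[0,1]$ and kernels of degree $m\ge3$ satisfying the averaging condition C1 of Section 2. The lifetime density lies in an $L^2$ ball and has smoothness $\beta\in[0,1/2)$, where $\beta=0$ means no smoothness. The upper bounds need only an inspection density bounded below. The lower bounds need a flat jump in the kernel and separated inspections of bounded intensity. For the three examples (with $0<t<3$) the exact orders of the worst case root mean squared error are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}\hline
 & $\beta=0$ & $0<\beta<1/12$ & $\beta\ge1/12$\\ \hline
best U-statistic of fixed degree $D\ge3$ & $n^{-3/7}$ & $n^{-(3+9\beta)/(7+6\beta)}$ & $n^{-1/2}$\\
proposed estimator, and minimax rate & $\sqrt{\log n/n}$ & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
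\end{tabular}
\end{center}
The proposed estimator uses neither $\beta$, nor the radius of the ball, nor the inspection density.

Some of our tools are borrowed. The basic inequality is an operator form of the bound of a three-term count by the largest Fourier coefficient, which goes back to Roth (1953). The preliminary estimator minimizes a norm subject to a constraint on the residual, as does the Dantzig selector of Cand\`es and Tao (2007), and it is followed by the usual one-step correction. The lower bounds use the mixture method (Ingster and Suslina, 2003) and the expansion of a likelihood ratio by degree (Kunisky et al., 2019).

Section 2 defines the estimator and gives its rate, its asymptotic distribution and a consistent variance estimator. Section 3 determines the minimax rate and the best rate available to U-statistics. Section 4 applies the estimator to testing, and Section 5 lists open problems. The proofs are in the Appendix.

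\section{Proposed estimator}
Let $X$ have distribution function $F$ and density $f$ on $[0,1]$. Each subject has an inspection schedule, independent of $X$. It consists of a finite set of times in $(0,1)$, one of which is marked and denoted by $C$. For instance, $C$ may be chosen at random among the times. An observation $O$ consists of the schedule and of the cell $I=(l,r]$ containing $X$ in the partition of $(0,1]$ made by the times. In particular we observe $\delta=\one\{X\le C\}$. The data are $n$ independent copies $O_1,\ldots,O_n$.

For a symmetric Borel kernel $h$ on $[0,1]^m$ write
\[
\Theta(v_1,\ldots,v_m)=\int h(x)\prod_{l=1}^m v_l(x_l)\,dx,\qquad \theta=\theta(f)=\Theta(f,\ldots,f).
\]
We use the following assumptions, in which $|B|$ is Lebesgue measure.
\begin{itemize}
\item[C1:] $m\ge3$ and $|h|\le A$. For each $y=(x_2,\ldots,x_m)$ the function $h(\cdot,y)$ has bounded variation, and its derivative $\mu_y$, a signed measure on $(0,1)$, satisfies
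\[
\int_0^1|\mu_y|(B)\,dx_2\le A|B|\quad\text{for all intervals $B$ and all $x_3,\ldots,x_m$.}
\]
\item[C2:] $C$ has a density $g$ with $g\ge g_0>0$ on $[0,1]$.
\end{itemize}
By symmetry, the bound in C1 also holds with any other $x_l$, $l\ge2$, in place of $x_2$.

\begin{remark}
For a kernel that is not symmetric, require the bound in C1 for every ordered pair of arguments. This holds for Lipschitz kernels. It holds for $\one\{\Phi(x)>c\}$ if $\Phi$ is $C^1$ on the cube with nowhere vanishing partial derivatives, because the values of $x_2$ that put the jump in $B$ form a set of diameter at most $|B|\max|\partial_1\Phi|/\min|\partial_2\Phi|$. Mixing over $c$ gives it for $q(\Phi(x))$ with $q$ of bounded variation. The property is preserved by sums, products and symmetrization. Hence C1 covers the examples of Section 1. It excludes jumps across $\{x_1=x_2\}$, and so it excludes rank kernels.
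\end{remark}

Fix $M>1$. For $0\le\beta<1/2$, let $\mathcal F_\beta$ be the class of densities on $[0,1]$, extended by zero to the line, such that
\[
\|f\|_2\le M,\qquad \|f(\cdot+s)-f\|_2\le 2Ms^{\beta}\quad(0<s\le1).
\]
For $\beta=0$ the second condition follows from the first. The constants implied by $\lesssim$ and $\asymp$ may depend on $h$, $M$, $\beta$ and the constants in the assumptions. Throughout, $n$ is sufficiently large.

We begin with a raw estimator of $F$. Divide $(0,1]$ into bins $B_k$ of length $w=1/\lceil n^{2/3}\rceil$, and let $N_k$ be the number of $C_i$ in $B_k$. Let $\widetilde F$ be the step function whose value $\widetilde F_k$ on $B_k$ is the mean of the corresponding $\delta_i$.

The error of $\widetilde F$ is large at each point, but it is small in a norm determined by the kernel. For a bounded Borel function $u$ put $Tu(y)=-\int u\,d\mu_y$. For $z=(x_4,\ldots,x_m)$, let $T_zu$ be the integral operator on $L^2[0,1]$ with kernel $(x_2,x_3)\mapsto Tu(x_2,x_3,z)$. Define
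\begin{equation}\label{norm}
\|u\|_*=\Big(\int\|T_zu\|_{\op}^2\,dz\Big)^{1/2}+A\Big\|\int_0^{\cdot}u\Big\|_2 ,
\end{equation}
where the variable $z$ is absent if $m=3$. For example, if $h=\one\{x_1+x_2+x_3\le t\}$, then $Tu=u(t-x_2-x_3)$. The first term of \eqref{norm} is then at most the largest modulus of the Fourier transform of $u$.

Now set
\[
\rho^2=w^2\sum_k N_k^{-1},\qquad \lambda=7A\rho\sqrt{\log n}.
\]
Let $\widehat f$ be the density on $[0,1]$ of smallest $L^2$ norm whose distribution function $\widehat F$ satisfies
\begin{equation}\label{constraint}
\|\widehat F-\widetilde F\|_*\le\lambda .
\end{equation}
The constraint defines a closed convex subset of $L^2$, so $\widehat f$ exists and is unique when that set is not empty. For $v\in L^2$ define $\psi_v$ by
\begin{equation}\label{psi}
\int_0^1\psi_v u=m\int Tu(y)\prod_{l=2}^m v(x_l)\,dy\quad\text{for all bounded $u$.}
\end{equation}
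Lemma \ref{lem1} shows that $\psi_v$ is a bounded function. In the usual notation, $\psi_f=-mh_1'$ in the weak sense, where $h_1(t)=E\,h(t,X_2,\ldots,X_m)$. The proposed estimator is
\begin{equation}\label{est}
\widehat\theta=\theta(\widehat f)+\int_0^1\psi_{\widehat f}\,(\widetilde F-\widehat F),
\end{equation}
truncated to $[-2A,2A]$. We put $\widehat\theta=0$ if a bin is empty or if $\widehat f$ does not exist.

Our first result gives the rate of convergence.

\begin{theorem}\label{thm1}
Assume C1 and C2. Then
\[
\sup_{f\in\mathcal F_0}E(\widehat\theta-\theta)^2\lesssim\frac{\log n}{n},
\qquad
\sup_{f\in\mathcal F_\beta}E(\widehat\theta-\theta)^2\lesssim\frac1n\quad(0<\beta<1/2).
\]
\end{theorem}

We turn to the asymptotic distribution. Define
\[
\sigma^2=\int_0^1\frac{\psi_f^2\,F(1-F)}{g},\qquad
\widehat\sigma^2=n\sum_k\Big(\int_{B_k}\psi_{\widehat f}\Big)^2\frac{\widetilde F_k(1-\widetilde F_k)}{N_k}.
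\]

\begin{theorem}\label{thm2}
Assume C1 and C2, and let $f\in\mathcal F_\beta$ for some $\beta>0$ and some $M$. Then
\begin{equation}\label{lin}
\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\psi_f(C_i)}{g(C_i)}\{\delta_i-F(C_i)\}+o_p(1).
\end{equation}
Hence $\sqrt n(\widehat\theta-\theta)$ converges in distribution to $N(0,\sigma^2)$. Also $\widehat\sigma^2\to\sigma^2$ in probability. If $C$ is the only inspection and $f>0$ almost everywhere on $[0,1]$, then $\sigma^2$ is the information bound and $\widehat\theta$ is efficient.
\end{theorem}

\section{Minimax rates and U-statistics}
The variance $\sigma^2$ is bounded on $\mathcal F_0$. One may therefore ask whether the logarithm in Theorem \ref{thm1} is needed, and whether a U-statistic could replace \eqref{est}. We answer both questions under two further assumptions.
\begin{itemize}
\item[C3:] Distinct inspections of a subject are at least $\ell_0>0$ apart. The expected number of inspections in a Borel set $B$ is at most $g_1|B|$.
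\item[C4:] The kernel has a flat jump. That is, near some point $x^0\in(0,1)^m$ with distinct coordinates,
\[
h(x)=\eta_0(x)+\eta_1(x)\one\{\varphi_1(x_1)+\cdots+\varphi_m(x_m)>0\}
\]
almost everywhere. Here $\eta_0,\eta_1$ are Lipschitz, $\eta_1(x^0)\ne0$, and each $\varphi_l$ is $C^2$ with $\varphi_l(x_l^0)=0$ and $\varphi_l'(x^0_l)\neq0$.
\end{itemize}
Conditions C2 and C3 hold for current status data with $g_0\le g\le g_1$. They also hold for $k$ inspections at spacing $1/k$ with a uniform random start and a uniformly chosen mark. Condition C4 holds, with affine $\varphi_l$, for the three examples of Section 1.

Regard the law of the schedule as known, and define
\[
R_n(\beta)=\inf_{\widetilde\theta}\sup_{f\in\mathcal F_\beta}\{E(\widetilde\theta-\theta)^2\}^{1/2},
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm3}
Under C1--C4, $R_n(0)\asymp\sqrt{\log n/n}$, and $R_n(\beta)\asymp n^{-1/2}$ for $0<\beta<1/2$.
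\end{theorem}

Thus $\widehat\theta$ attains the minimax rate over all the classes $\mathcal F_\beta$ simultaneously.

We now consider U-statistics in a wide sense. Let $\mathcal U_D$ be the set of statistics of the form $\sum_{|S|\le D}H_S$, where $S\subset\{1,\ldots,n\}$. Here $H_S$ is any measurable function of the cells $(I_i)_{i\in S}$ and of the schedules of all $n$ subjects. This set contains all U- and V-statistics of degree at most $D$. Their kernels may depend on $n$, and their weights may be known or estimated from the inspection times. For $D\ge m$ it also contains $\theta(\widetilde f)$ for every linear smoother $\widetilde f$. In general it does not contain statistics built on a nonlinear preliminary estimator of $f$. Let $R_{n,D}(\beta)$ be defined like $R_n(\beta)$, with the infimum restricted to $\mathcal U_D$, and put
\[
\nu=\frac{m(1+m\beta)}{2m(1+\beta)+1}.
\]
Note that $\nu<1/2$ exactly when $\beta<\beta_m=1/\{2m(m-1)\}$.

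\begin{theorem}\label{thm4}
Assume C1--C4 and let $0\le\beta<1/2$.
\begin{itemize}
\item[(a)] Uniformly in $m\le D\le n^{1/3}$, we have $R_{n,D}(\beta)\gtrsim D^{2\nu-m}n^{-\nu}$.
\item[(b)] For every fixed $D\ge m$, we have $R_{n,D}(0)\asymp n^{-m/(2m+1)}$.
\item[(c)] Suppose that $h$ is the symmetrization of $q(a_1x_1+\cdots+a_mx_m)$, where $q$ has bounded variation and all $a_l\ne0$. Then $R_{n,D}(\beta)\asymp n^{-\min(\nu,1/2)}$ for every fixed $D\ge m$.
\end{itemize}
The rates in (b) and (c) are attained by ordinary U-statistics of degree $m$ with weights $1/g(C_i)$.
\end{theorem}

For $0<\beta<\beta_m$, then, $\theta$ can be estimated at rate $n^{-1/2}$ over $\mathcal F_\beta$, but every U-statistic of degree $n^{o(1)}$ misses this rate by a power of $n$. For $m=3$ and $\beta=0$, a statistic in $\mathcal U_D$ can be rate optimal only if $D\gtrsim n^{1/30}(\log n)^{-7/30}$.

\begin{remark}
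The lower bounds use only densities that lie between $1/2$ and $3/2$ and are $\beta$-H\"older with an arbitrarily small constant. They are therefore not caused by unbounded densities.
\end{remark}

\section{Tests for ageing and symmetry}
A lifetime is new better than used if $P(X>s+t)\le P(X>s)P(X>t)$ for all $s,t\ge0$. Integrating with respect to $dF(s)\,dF(t)$ shows that $\theta=P(X_1>X_2+X_3)$ is then at most $\theta_0=1/4$. For this parameter
\[
\psi_f(t)=2\int f(x+t)f(x)\,dx-\int f(t-x)f(x)\,dx .
\]
If the lifetime is symmetric about some point, then $\theta=P(X_1+X_2>2X_3)$ equals $\theta_0=1/2$. For this parameter
\[
\psi_f(t)=2\int f(2t-x)f(x)\,dx-2\int f(2x-t)f(x)\,dx .
\]
In each case we use the test statistic $\sqrt n(\widehat\theta-\theta_0)/\widehat\sigma$. Large values are evidence against the new better than used property in the first case. Large absolute values are evidence against symmetry in the second. Let $z_\alpha$ be the upper $\alpha$ point of the standard normal law. The next result is immediate from Theorem \ref{thm2} and Slutsky's lemma.

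\begin{corollary}
Assume C2, $\sigma>0$ and $f\in\mathcal F_\beta$ for some $\beta>0$. For either parameter, the probability that $\sqrt n(\widehat\theta-\theta_0)>z_\alpha\widehat\sigma$ tends to $0$, $\alpha$ or $1$ according as $\theta<\theta_0$, $\theta=\theta_0$ or $\theta>\theta_0$. The interval $\widehat\theta\pm z_{\alpha/2}\widehat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$.
\end{corollary}

\section{Conclusion}
We have determined the minimax rate for estimating the mean of a kernel of degree at least three from interval censored data, under conditions C1--C4. The rate is parametric up to a factor $\sqrt{\log n}$, and this factor disappears under any positive order of smoothness. One estimator attains these rates. When the smoothness is below $1/\{2m(m-1)\}$, U-statistics of fixed or slowly growing degree do not attain them, however their inspection weights are chosen.

Several problems remain. We have proved efficiency only for current status data, since $\widehat\theta$ uses one inspection per subject. We do not know whether the logarithm is needed when the jump surface of the kernel is nowhere flat in the sense of C4, or whether the power of $D$ in Theorem \ref{thm4}(a) is sharp. Unbounded lifetimes and rank kernels, such as the competing risks kernel of Sudheesh et al. (2021), are outside our assumptions. The results are asymptotic, and we have not studied the finite sample performance of $\widehat\theta$.

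\section*{Appendix}
We first prove two lemmas on the norm \eqref{norm}.

\begin{lemma}\label{lem1}
Assume C1. Let $u$ be a bounded Borel function and let $v,\widetilde v,v_2,\ldots,v_m\in L^2$.
\begin{itemize}
\item[(i)] $\|T_zu\|_{\op}\le A\|u\|_1$ and $\|u\|_*\le2A\|u\|_1$.
\item[(ii)] $|\int Tu\prod_{l\ge2}v_l(x_l)\,dy|\le\|u\|_*\prod_{l\ge2}\|v_l\|_2$. If $u$ is absolutely continuous and $u(0)=u(1)=0$, this integral equals $\Theta(u',v_2,\ldots,v_m)$.
\item[(iii)] If $\|v\|_2,\|\widetilde v\|_2\le M$, then $\|\psi_v\|_\infty\lesssim1$, $\|\psi_v-\psi_{\widetilde v}\|_\infty\lesssim\|v-\widetilde v\|_2$, and
\begin{equation}\label{key}
\Big|\int(\psi_v-\psi_{\widetilde v})u\Big|\lesssim\|u\|_*\,\|v-\widetilde v\|_2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The bound in C1 extends from intervals to Borel sets. Hence, for each $l\ge2$,
\begin{equation}\label{schur}
\int|Tu(y)|\,dx_l\le\int\Big(\int|u|\,d|\mu_y|\Big)dx_l\le A\|u\|_1 .
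\end{equation}
The cases $l=2,3$ and Schur's test give the first bound in (i), also for the kernel $|Tu|$. The second follows because $|\int_0^tu|\le\|u\|_1$.

For (ii), bound the integral over $(x_2,x_3)$ by $\|T_zu\|_{\op}\|v_2\|_2\|v_3\|_2$ and apply the Cauchy--Schwarz inequality in $z$. The identity is integration by parts in $x_1$.

By (i) and (ii), the right side of \eqref{psi} is a bounded linear functional of $u\in L^1$. So $\psi_v$ exists and is bounded. Replacing the $m-1$ factors $v$ by $\widetilde v$ one at a time and using (ii) gives \eqref{key}. Combining \eqref{key} with (i) gives the remaining bound.
\end{proof}

For $p\ge2$ let $\|\cdot\|_{S_p}$ denote the Schatten norm, that is, the $\ell^p$ norm of the singular values. Ball et al. (1994, Theorem 1) proved that
\[
\Big(\frac{\|V+W\|_{S_p}^p+\|V-W\|_{S_p}^p}{2}\Big)^{2/p}\le\|V\|_{S_p}^2+(p-1)\|W\|_{S_p}^2 .
\]
By Jensen's inequality and induction, independent random signs $\epsilon_i$ therefore satisfy
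\begin{equation}\label{type}
E\Big\|\sum_i\epsilon_iW_i\Big\|_{S_p}^2\le(p-1)\sum_i\|W_i\|_{S_p}^2 .
\end{equation}

\begin{lemma}\label{lem2}
Assume C1. Conditionally on any values of $C_1,\ldots,C_n$ that leave no bin empty, $P(\|\widetilde F-F\|_*>\lambda)\le n^{-2}$.
\end{lemma}

\begin{proof}
All expectations in this proof are conditional. If $C_i\in B_k$, put $u_i=\one_{B_k}/N_k$. Then $\sum_i\|u_i\|_1^2=\rho^2$, and $\rho^2\ge1/n$ by the Cauchy--Schwarz inequality. Write
\begin{equation}\label{dec}
\widetilde F-F=(E\widetilde F-F)+Z,\qquad Z=\sum_i\{\delta_i-F(C_i)\}u_i .
\end{equation}
On $B_k$ we have $|E\widetilde F-F|\le\int_{B_k}f$. Thus $\|E\widetilde F-F\|_1\le w\le\rho$, and $\|E\widetilde F-F\|_*\le2A\rho$.

The operator $T_z\one_{B_k}$ has norm at most $Aw$. Its kernel is bounded by $2A$, because $\mu_y(B_k)$ is a difference of two limits of $h$. By \eqref{schur}, its squared Hilbert--Schmidt norm is therefore at most $2A^2w$. With $p=\log n$ we get
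\[
\|T_z\one_{B_k}\|_{S_p}^p\le(Aw)^{p-2}\,2A^2w\le n(Aw)^p,
\qquad\text{so}\qquad \|T_zu_i\|_{S_p}\le eA\|u_i\|_1 .
\]
Let $\delta_i'$ be independent copies of the $\delta_i$. By Jensen's inequality, $E\|T_zZ\|_{S_p}^2$ does not decrease when each $\delta_i-F(C_i)$ is replaced by the symmetric variable $\delta_i-\delta_i'$, whose second moment is at most $1/2$. Hence \eqref{type} gives, for every $z$,
\[
E\|T_zZ\|_{\op}^2\le\tfrac12(p-1)e^2A^2\rho^2\le4A^2\rho^2\log n .
\]
Also $E\|\int_0^\cdot Z\|_2^2\le\rho^2/4$. Therefore $E\|Z\|_*\le2A\rho\sqrt{\log n}+A\rho/2$.

Changing $\delta_i$ changes $\|Z\|_*$ by at most $2A\|u_i\|_1$. By the bounded differences inequality (McDiarmid, 1989),
\[
P(\|Z\|_*>E\|Z\|_*+x)\le\exp\{-x^2/(2A^2\rho^2)\}.
\]
Take $x=2A\rho\sqrt{\log n}$. The sum of $x$ and the bounds on $E\|Z\|_*$ and $\|E\widetilde F-F\|_*$ is less than $\lambda$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}:}
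Let $\mathcal E$ be the event that $N_k\ge ng_0w/2$ for all $k$ and $\|\widetilde F-F\|_*\le\lambda$. By the binomial Chernoff bound and Lemma \ref{lem2},
\[
P(\mathcal E^c)\le w^{-1}e^{-ng_0w/8}+n^{-2}\lesssim n^{-2}.
\]
Since $\widehat\theta$ is bounded, it is enough to consider $\mathcal E$. Truncation can only reduce the error, so we work with the untruncated form of \eqref{est}.

On $\mathcal E$ we have $\rho^2\le2/(ng_0)$, so $\lambda\lesssim\sqrt{\log n/n}$. The true density satisfies \eqref{constraint}. Hence $\widehat f$ exists, $\|\widehat f\|_2\le\|f\|_2\le M$, and $u=\widehat F-F$ satisfies $\|u\|_*\le2\lambda$. Put $d=\|\widehat f-f\|_2\le2M$ and $f_t=f+t(\widehat f-f)$. By Lemma \ref{lem1}(ii), the derivative of $\theta(f_t)$ in $t$ is $\int\psi_{f_t}u$. Therefore
\[
\widehat\theta-\theta-\int\psi_f(\widetilde F-F)
=\int_0^1\Big\{\int(\psi_{f_t}-\psi_{\widehat f})u\Big\}dt+\int(\psi_{\widehat f}-\psi_f)(\widetilde F-F).
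\]
By \eqref{key},
\begin{equation}\label{rem}
\Big|\widehat\theta-\theta-\int\psi_f(\widetilde F-F)\Big|\lesssim\lambda d .
\end{equation}
By \eqref{dec}, the second moment of $\int\psi_f(\widetilde F-F)$ given the $C_i$ is at most $\|\psi_f\|_\infty^2(w^2+\rho^2/4)$. This is $O(1/n)$ when all $N_k\ge ng_0w/2$. The first assertion follows.

Now let $\beta>0$. From $\|\widehat f\|_2\le\|f\|_2$ we get $d^2\le-2\int u'f$. The function $f^{s}(x)=s^{-1}\int_0^sf(x+r)\,dr$ satisfies $\|f-f^s\|_2\le2Ms^\beta$ and $\|(f^s)'\|_2\le2M/s$. Since $u(0)=u(1)=0$, integration by parts gives
\[
d^2\le4Mds^\beta+4M\|u\|_2/s,\qquad
\|u\|_2^2=-\int_0^1u'(x)\int_0^xu\,dx\le2\lambda d/A .
\]
Thus $d^2\lesssim s^\beta+n^{-1/5}/s$. Taking $s=n^{-1/10}$, we find that on $\mathcal E$
\begin{equation}\label{d}
d\lesssim n^{-\beta/20}.
\end{equation}
The right side of \eqref{rem} is then $o(n^{-1/2})$ uniformly over $\mathcal F_\beta$, which proves the second assertion. \qed

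\medskip
\noindent{\bf Proof of Theorem \ref{thm2}:}
By the preceding proof, the truncation is inactive with probability tending to one. Let $\psi^w$ and $g^w$ be the step functions of bin averages of $\psi_f$ and $g$, and let $\widetilde g=N_k/(nw)$ on $B_k$. Since $\sqrt n\,w\to0$, relations \eqref{dec}, \eqref{rem} and \eqref{d} give
\[
\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_i\frac{\psi^w(C_i)}{\widetilde g(C_i)}\{\delta_i-F(C_i)\}+o_p(1).
\]
The expected bin counts are at least $ng_0w\asymp n^{1/3}$. So $\|\widetilde g/g^w-1\|_\infty\to0$ in probability, by the Chernoff bound. By Lebesgue's differentiation theorem, $\psi^w/g^w\to\psi_f/g$ almost everywhere, and these functions are uniformly bounded. Hence
\[
\frac1n\sum_i\Big(\frac{\psi^w}{\widetilde g}-\frac{\psi_f}{g}\Big)^2(C_i)\to0\quad\text{in probability.}
\]
Chebyshev's inequality, applied conditionally on the $C_i$, now gives \eqref{lin}. The central limit theorem gives the normal limit.

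Next, $\widehat\sigma^2=\int(\widehat\psi^w)^2\widetilde F(1-\widetilde F)/\widetilde g$, where $\widehat\psi^w$ is the bin average of $\psi_{\widehat f}$. By Lemma \ref{lem1}(iii) and \eqref{d}, $\|\widehat\psi^w-\psi^w\|_\infty\to0$ in probability. By Hoeffding's inequality and the continuity of $F$, so does $\|\widetilde F-F\|_\infty$. Dominated convergence gives $\widehat\sigma^2\to\sigma^2$ in probability.

Finally consider current status data with $f>0$. For $\zeta\in C_c^\infty(0,1)$, the path $F+t\,\zeta\circ F$ consists of distribution functions for small $t$, and its score is
\[
\frac{\zeta(F(C))\{\delta-F(C)\}}{F(C)\{1-F(C)\}}.
\]
Since $F$ is a homeomorphism of $[0,1]$, these scores are dense among the square integrable variables of the form $a(C)\{\delta-F(C)\}$. The summand in \eqref{lin} has this form. Its covariance with the score is $\int\psi_f\,\zeta\circ F$, which is the derivative of $\theta$ along the path. It is also orthogonal to every function of $C$. So it is the efficient influence function, and \eqref{lin} implies efficiency (van der Vaart, 1998, Lemma 25.23). \qed

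\medskip
The lower bounds rest on one family of perturbations of the uniform density. In C4 use the local coordinates $y_l=\varphi_l(x_l)$. Choose $r_0\in(0,1)$ so small that the intervals $\{|y_l|\le r_0\}$ around the points $x_l^0$ are disjoint and lie in $(0,1)$. We may also assume that on their product the representation in C4 holds and $\eta_1$ does not vanish. Let $\chi\ge0$ be smooth, with support in $(-r_0,r_0)$ and $\chi(0)>0$. For an integer $j\ge1$ put
\[
u_{j1}=j^{-1}\chi(y_1)\cos jy_1,\qquad u_{jl}=j^{-1}\chi(y_l)\sin jy_l\quad(2\le l\le m).
\]
We regard $u_{jl}$ as a function on $[0,1]$ that vanishes outside the $l$th interval.

\begin{lemma}\label{lem3}
Under C4, $j\,\Theta(u_{j1}',\ldots,u_{jm}')$ converges to a nonzero limit as $j\to\infty$.
\end{lemma}

\begin{proof}
Pass to the coordinates $y_l$. This changes the integral $\int h\prod_l du_{jl}$ only by a sign that does not depend on $j$. Put $\Sigma=y_2+\cdots+y_m$. The derivative of $h$ in $y_1$ is a bounded function $\zeta$ plus a point mass of size $\eta_1$ at $y_1=-\Sigma$. For $l\ge2$ we have $du_{jl}/dy_l=\chi(y_l)\cos jy_l+O(1/j)$. After integration by parts in $y_1$, the quantity in the lemma equals, up to that sign and an error $O(1/j)$,
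\begin{align*}
&-\int\zeta(y)\prod_{l=1}^m\chi(y_l)\cos jy_l\;dy_1\cdots dy_m\\
&-\int\eta_1(-\Sigma,y_2,\ldots,y_m)\,\chi(-\Sigma)\cos(j\Sigma)\prod_{l=2}^m\chi(y_l)\cos jy_l\;dy_2\cdots dy_m .
\end{align*}
Expand the cosines into exponentials. By the Riemann--Lebesgue lemma, only the constant terms survive in the limit. The first product has none. The constant term of $\cos(j\Sigma)\prod_{l\ge2}\cos jy_l$ is $2^{1-m}$. The limit is thus $\pm2^{1-m}\int\eta_1\,\chi(-\Sigma)\prod_{l\ge2}\chi(y_l)$, which is not zero.
\end{proof}

Let $J$ be a large integer and $b=b_0J^{-\beta}$. For $J<j\le2J$, $\epsilon\in\{-1,1\}^m$ and $|t|\le1$, define
\[
u_{j,\epsilon}=b\sum_{l=1}^m\epsilon_lu_{jl},\qquad f_{j,\epsilon,t}=1+t\,u_{j,\epsilon}'\quad\text{on }[0,1].
\]
We have $\|u_{j,\epsilon}'\|_\infty\lesssim b$ and $\|u_{j,\epsilon}''\|_\infty\lesssim bJ$. So the increments of $u'_{j,\epsilon}$ over a distance $s$ are $\lesssim b\min(1,Js)\le b_0s^\beta$. The uniform density has $L^2$ norm $1<M$, and its increments have $L^2$ norm $\sqrt{2s}\le2s^\beta$. Hence we can fix $b_0>0$ so that every $f_{j,\epsilon,t}$ belongs to $\mathcal F_\beta$ and lies between $1/2$ and $3/2$.

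\begin{lemma}\label{lem4}
Assume C3 and C4. There is a constant $c_1$ such that the following holds for all large $J$, with $\gamma=c_1J^{-2-2\beta}$. If an estimator $\widetilde\theta$ has root mean squared error at most $R$ on $\mathcal F_\beta$, then
\begin{equation}\label{low1}
J^{-1-m\beta}\lesssim R\,\{1+(e^{n\gamma}/J)^{1/2}\}.
\end{equation}
If moreover $\widetilde\theta\in\mathcal U_D$ with $D\ge m$, then
\begin{equation}\label{low2}
J^{-1-m\beta}\lesssim R\,\{D^m+(n\gamma)^{m/2}J^{-1/2}\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Ave$ for the average over $j$ and $\epsilon$, and put $\bar\epsilon=\epsilon_1\cdots\epsilon_m$. Expand $\theta(f_{j,\epsilon,t})$ by multilinearity. After multiplying by $\bar\epsilon$ and averaging over $\epsilon$, only the terms that contain each $\epsilon_l$ exactly once remain. Thus
\begin{equation}\label{Delta}
\Ave\bar\epsilon\,\theta(f_{j,\epsilon,t})=t^m\Delta,\qquad
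\Delta=\frac{m!\,b^m}{J}\sum_{J<j\le2J}\Theta(u_{j1}',\ldots,u_{jm}').
\end{equation}
By Lemma \ref{lem3}, $|\Delta|\gtrsim J^{-1-m\beta}$.

Let $E_0$ denote expectation under the uniform density, and let $\theta_*$ be the value of $\theta$ there. For a cell $I=(l,r]$ write $u(I)=u(r)-u(l)$. Relative to the uniform density, the likelihood ratio of one observation under $1+tu'$ is $1+ts_u$, where $s_u=u(I)/|I|$. Let $u$ be a linear combination of the $u_{jl}$. Then $E_0s_u=0$. A cell with $u(I)\ne0$ has an endpoint in a fixed compact subset of $(0,1)$, so by C3 its length is bounded below. Using C3 again,
\[
E_0s_u^2=E\sum_{\text{cells }I}\frac{u(I)^2}{|I|}\lesssim E\sum_{\text{inspections }c}u(c)^2\lesssim\|u\|_2^2 .
\]
Fix $\epsilon$. By the orthogonality of the trigonometric system on $[-\pi,\pi]$,
\[
\Big\|\sum_jc_ju_{j,\epsilon}\Big\|_2^2\lesssim b^2J^{-2}\sum_jc_j^2 .
\]
Write $s_{j,\epsilon}$ for $s_u$ with $u=u_{j,\epsilon}$. It follows that the $J\times J$ matrix $\Gamma_{jj'}=E_0s_{j,\epsilon}s_{j',\epsilon}$ has operator norm at most $\gamma$, for a suitable $c_1$. Consequently $\sum_{j,j'}(\Gamma_{jj'})^k\le J\gamma^k$ for all $k\ge1$. For $k=1$ this is a bound on a quadratic form. For $k\ge2$ it follows from $|\Gamma_{jj'}|\le\gamma$ and $\sum_{j,j'}\Gamma_{jj'}^2\le J\gamma^2$.

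Define
\[
L_k=\Ave\bar\epsilon\sum_{|S|=k}\prod_{i\in S}s_{j,\epsilon}(O_i),\qquad 0\le k\le n.
\]
Then $L_0=0$, and the $L_k$ are orthogonal under $E_0$. For fixed $\epsilon$, the average over $j$ has second moment $\binom nkJ^{-2}\sum_{j,j'}(\Gamma_{jj'})^k$. By the triangle inequality in $\epsilon$,
\begin{equation}\label{Lk}
E_0L_k^2\le\frac{(n\gamma)^k}{k!\,J}.
\end{equation}

Consider the signed average of the biases,
\[
Q(t)=\Ave\bar\epsilon\,\{E_{f_{j,\epsilon,t}}\widetilde\theta-\theta(f_{j,\epsilon,t})\}.
\]
It satisfies $|Q|\le R$ on $[-1,1]$. Expanding the likelihood ratio of the sample and using \eqref{Delta}, we get
\begin{equation}\label{Q}
Q(t)=\sum_{k=1}^nt^k\,E_0\{(\widetilde\theta-\theta_*)L_k\}-t^m\Delta .
\end{equation}
We have $E_0(\widetilde\theta-\theta_*)^2\le R^2$. Put $t=1$ in \eqref{Q}. The Cauchy--Schwarz inequality, orthogonality and \eqref{Lk} give $|\Delta|\le R+R(e^{n\gamma}/J)^{1/2}$. This is \eqref{low1}.

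Now let $\widetilde\theta\in\mathcal U_D$. Given the schedules, the cells $I_i$ are independent and take finitely many values, with probabilities that are affine in $t$. So the conditional mean of $\widetilde\theta$ is a polynomial in $t$ of degree at most $D$. It is integrable for each $|t|\le1$, and hence so are its coefficients. Therefore $Q$ has degree at most $D$. Bernstein's inequality states that $|P'(t)|\le D(r^2-t^2)^{-1/2}\max_{[-r,r]}|P|$ for every polynomial $P$ of degree at most $D$. Applying it $m$ times on nested intervals gives $|Q^{(m)}(0)|\lesssim D^mR$. Comparing the coefficients of $t^m$ in \eqref{Q} and using \eqref{Lk} with $k=m$, we obtain \eqref{low2}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm3}:}
The upper bounds are given by Theorem \ref{thm1}. For $\beta=0$ take $J=\lceil(4c_1n/\log n)^{1/2}\rceil$. Then $e^{n\gamma}\le n^{1/4}\le J$, and \eqref{low1} gives $R\gtrsim1/J\asymp\sqrt{\log n/n}$.

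For $\beta>0$ fix one large $J$. Since $\Delta\ne0$, some polynomial $t\mapsto\theta(f_{j,\epsilon,t})$ is not constant. Choose $t_0\in(-1,1)$ at which its derivative is not zero. The parameter values at $t_0$ and $t_0+n^{-1/2}$ differ by an amount of order $n^{-1/2}$. The likelihood ratio of one observation between these two points is $1+O(n^{-1/2})$ uniformly. So the likelihood ratio of the sample has bounded second moment. By the Cauchy--Schwarz inequality, the two means of $\widetilde\theta$ differ by $O(R)$. Each bias is at most $R$, and hence $R\gtrsim n^{-1/2}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm4}:}
(a) Take $J=\lceil(n/D^2)^{m/(2m(1+\beta)+1)}\rceil$, which tends to infinity uniformly in $D\le n^{1/3}$. Then $(n\gamma)^{m/2}J^{-1/2}\lesssim D^m$. So \eqref{low2} gives $R\gtrsim D^{-m}(n/D^2)^{-\nu}$.

\smallskip
(b) By (a), it is enough to construct a U-statistic with the stated error. Let $J=\lceil n^{m/(2m+1)}\rceil$ and $V_k=((k-1)/J,k/J]$. Let $\tau_k(x)=(1-|Jx-k|)_+$ on $[0,1]$. Put
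\[
\xi_{ik}=\frac{J\delta_i\one\{C_i\in V_k\}}{g(C_i)},\qquad Y_i=\tau_J'+\sum_{k=1}^{J-1}\xi_{ik}\tau_k' .
\]
Let $U$ be the U-statistic of degree $m$ with kernel $\Theta(Y_1,\ldots,Y_m)$.

The mean $f_J=EY_i$ is a density. Its distribution function $F_J$ is the polygon through $(0,0)$, the points $(k/J,J\int_{V_k}F)$ for $1\le k<J$, and $(1,1)$. On $V_k$ both $F$ and $F_J$ lie between $F((k-2)/J)$ and $F(k/J)$. Hence $\|F_J-F\|_1\le2/J$ and $\|f_J\|_2\le2M$. Replacing the arguments of $\Theta$ one at a time and using Lemma \ref{lem1}, we get
\[
|EU-\theta|=|\theta(f_J)-\theta(f)|\lesssim1/J .
\]

By Hoeffding's decomposition, $\Var U\lesssim\sum_{r=1}^mn^{-r}EH_r^2$, where
\[
H_r=\Theta(Y_1-f_J,\ldots,Y_r-f_J,f_J,\ldots,f_J).
\]
The covariance matrix of $(\xi_{ik})_k$ is dominated by its second moment matrix, which is diagonal with entries at most $J/g_0$. Therefore $EH_r^2\le(J/g_0)^rS_r$, where
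\[
S_r=\sum_{\mathbf k\in\{1,\ldots,J-1\}^r}\Theta_{\mathbf k}^2,\qquad
\Theta_{\mathbf k}=\Theta(\tau_{k_1}',\ldots,\tau_{k_r}',f_J,\ldots,f_J).
\]
For $r=1$, Lemma \ref{lem1} gives $|\Theta_{k}|\lesssim\|\tau_k\|_1=1/J$, so $S_1\lesssim1/J$.

For $r\ge2$ put $W_{\mathbf k}(y)=|T\tau_{k_1}(y)|\prod_{l=2}^r|\tau'_{k_l}(x_l)|$. We have $\|\tau_k'\|_1=2$ and $\sum_k|\tau_k'|\le2J$. By \eqref{schur}, $\int|T\tau_k|\,dx_l\le A/J$ for each $l\ge2$. In particular
\begin{equation}\label{W}
\sum_{\mathbf k}\int W_{\mathbf k}\,dx_2\le A(2J)^{r-1}.
\end{equation}
If $r=m$, integrating over $x_2$ first gives $|\Theta_{\mathbf k}|\le\int W_{\mathbf k}\lesssim1$. By \eqref{W}, $S_m\lesssim J^{m-1}$. If $2\le r<m$, put $\Pi(y)=\prod_{r<l<m}f_J(x_l)$. The Cauchy--Schwarz inequality gives
\[
\Theta_{\mathbf k}^2\le\int W_{\mathbf k}\,\Pi\,dy\;\int W_{\mathbf k}\,\Pi\,f_J(x_m)^2\,dy .
\]
The first factor is $O(1/J)$, as we see by integrating over $x_m$ first. By \eqref{W}, the second factors sum to $O(J^{r-1})$. Thus $S_r\lesssim J^{r-2}$ for all $r<m$. Since $J^2\lesssim n$, we conclude that
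\[
\Var U\lesssim\sum_{r<m}\frac{J^{2r-2}}{n^r}+\frac{J^{2m-1}}{n^m}\lesssim J^{-2}.
\]

\smallskip
(c) The lower bound follows from (a) and Theorem \ref{thm3}. The classes $\mathcal F_\beta$ decrease with $\beta$, so for the upper bound we may assume $\beta\le\beta_m$. Rescale so that $\sum_l|a_l|<\pi$. The Fourier coefficients of $q$ on $(-\pi,\pi)$ satisfy $|q_r|\lesssim1/(1+|r|)$. With $\phi(t)=Ee^{itX}$, Parseval's identity gives
\[
\theta=\sum_{r\in\mathbb Z}q_r\prod_{l=1}^m\phi(a_lr).
\]
For each $l$, the functions $e^{ia_lrx}$, $r\in\mathbb Z$, are orthogonal on an interval that contains $[-1,1]$. We claim that
\begin{equation}\label{tail}
\sum_r|\phi(a_lr)|^2\lesssim1,\qquad\sum_{|r|>N}|\phi(a_lr)|^2\lesssim N^{-2\beta}\quad(N\ge1).
\end{equation}
The first bound is Bessel's inequality. It implies the second if $\beta=0$ or $N\le1/|a_l|$. Otherwise apply Bessel's inequality to $f(\cdot+s)-f$ with $s=1/(|a_l|N)$. The factor $|e^{-ia_lrs}-1|$ is bounded below for $N<|r|\le2N$, so these $r$ contribute $O(N^{-2\beta})$. Summing over dyadic blocks proves the claim.

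The variable $Y(t)=1+ite^{itC}(1-\delta)/g(C)$ has mean $\phi(t)$. Let $Y_l(t)$ be its value for the $l$th subject. Put $J=\lceil n^{m/(2m(1+\beta)+1)}\rceil$, and let $U$ be the U-statistic whose kernel is the symmetrization of the real quantity
\[
\sum_{|r|\le J}q_r\prod_{l=1}^mY_l(a_lr).
\]
By \eqref{tail} and H\"older's inequality, the bias of $U$ is $O(J^{-1-m\beta})$.

The $k$th Hoeffding projection of the kernel is an average of terms of the form
\[
\sum_{|r|\le J}q_r\prod_{l\in S}\{Y_l(a_lr)-\phi(a_lr)\}\prod_{l\notin S}\phi(a_lr),\qquad|S|=k,
\]
with the subjects relabelled. Centring in each subject is an orthogonal projection that removes constants. So the second moment does not decrease if each factor in braces is replaced by $Y_l(a_lr)-1$. Using $g\ge g_0$ and orthogonality in one of the $C_l$, we bound this second moment by a constant times
\[
\sum_{0<|r|\le J}|r|^{2k-2}\prod_{l\notin S}|\phi(a_lr)|^2 .
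\]
This sum is $O(1)$ for $k=1$ and $O(J^{2m-1})$ for $k=m$. For $2\le k<m$ it is $O(J^{2k-2-2\beta(m-k)})$, by \eqref{tail} on dyadic blocks, since this exponent is positive when $\beta\le\beta_m$. As $n\asymp J^{2+2\beta+1/m}$, we obtain
\[
\Var U\lesssim\frac1n+J^{-2-2m\beta}\Big(\sum_{2\le k<m}J^{-k/m}+1\Big)\lesssim n^{-2\nu}.
\]
The squared bias is also $O(n^{-2\nu})$, which finishes the proof. \qed

\end{document}
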